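\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ha}{\hat a}
\newcommand{\hb}{\hat b}
\newcommand{\hc}{\hat c}
\newcommand{\MI}{MI^{\mathrm{or}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}
\allowdisplaybreaks

\title{Two Rocks and No Prior:\\ Focal Forecast Elicitation with $2k+2$ Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
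Kong and Schoenebeck showed how to elicit forecasts from two conditionally independent agents without observing the outcome. In their mechanism truth-telling is a strict equilibrium and no strategy profile pays more, but the designer must know the distribution of the outcome exactly. We remove this requirement and determine what removing it costs.

For an outcome with $k$ values, we give one bounded payment rule on $2k+2$ tasks that uses nothing but the reported forecasts. Truth-telling maximizes the payment under every prior and is a strict equilibrium under every full-rank prior. Under every prior covered by the theorem of Kong and Schoenebeck, it pays strictly more than any non-permutation profile. We prove that no payment rule on $2k+1$ tasks, continuous or not, has the first two properties. With a third agent and the same number of tasks, all three properties hold under every full-rank prior.
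\end{abstract}

\section{Introduction}

Forecast elicitation without verification asks how to reward probabilistic forecasts when the outcome is not available at the time of payment. Kong and Schoenebeck~\cite{KS18} connected this problem to co-training~\cite{BM98} and solved both with one objective, the $f$-mutual information gain.

As a running example, a foundation wants to know which of several drug candidates will be approved within ten years. Alice reads the laboratory data $X_A$ and Bob reads the clinical data $X_B$. The two sources are independent given the outcome $Y$. Each expert reports a forecast for each candidate, and both must be paid today. Theorem~5.2 of~\cite{KS18} gives a \emph{focal} mechanism $MCG(f)$ for this situation, provided the prior is ``stable'' and ``well-defined'': truth-telling is a strict equilibrium and pays more than every profile other than a relabeling of the outcomes. The mechanism measures the agreement of two forecasts $\ha,\hb$ by
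\[
\sum_y \frac{\ha(y)\,\hb(y)}{\Pr[Y=y]}.
\]
So the foundation has to know the approval rate, which may be the very thing it hired the experts to find out. If it plugs in a wrong rate, truth-telling is in general not an equilibrium. It could ask the agents to announce the rate in a separate report, but we want to know what the forecasts alone can support.

\medskip
(*) \emph{Is there a focal mechanism that collects only forecasts, on finitely many tasks, and knows nothing about the prior?}

\smallskip
(**) \emph{How many tasks does it take?}

\paragraph{Our contribution} Let $k\ge2$ be the number of outcomes.

\begin{description}
\item[Mechanism] We answer (*) with a mechanism on $2k+2$ tasks (Theorem~\ref{thm:main}). It is focal for every prior covered by~\cite[Theorem 5.2]{KS18}. More generally, suppose that the prior has \emph{full rank}, meaning that each agent's possible forecasts span $\R^k$. Then truth-telling is a strict equilibrium of maximum payment, and it ties only with profiles that must tie in every such mechanism. The guarantees are exact, and the signal spaces may have any finite sizes, unknown to the designer.

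\item[Lower bound] With $2k+1$ or fewer tasks, no mechanism makes truth-telling a strict equilibrium of maximum payment for all full-rank priors (Theorem~\ref{thm:lower}). $MCG(f)$ achieves this with two tasks when $\Pr[Y]$ is known. Without that knowledge the answer is therefore exactly $2k+2$, which is six for a binary outcome. If focality is required only for well-defined priors, we show that at least $k$ tasks are still needed.

\item[Three agents] A prior is never well-defined if all forecasts give every outcome positive probability. With three agents this hypothesis can be dropped as well: $2k+2$ tasks give a mechanism that is focal for every full-rank prior (Theorem~\ref{thm:threeagents}).
\end{description}

\paragraph{Technical contribution} We replace the $f$-mutual information gain by the \emph{calibrated orientation gain}. Informally, it is
\begin{align*}
&\text{the agreement between the orientations of Alice's and Bob's forecasts on $k$ tasks}\\
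&\quad-\text{the squared calibration error of each agent, as measured by the other.}
\end{align*}
The first line needs no prior because $\Pr[Y]$ factors out of a $k\times k$ determinant as a positive number. It stops the agents from discarding information, but it does not fix the numerical values of their forecasts. The second line fixes those values. It uses a polynomial in $k+1$ of Bob's forecasts that is, up to scale, an unbiased substitute for the missing outcome.

The difficulty in the lower bound is that truthful reports move with the prior and the payment rule is arbitrary, so the truthful payment has no evident regularity. We show that the incentive constraints force it to be locally a polynomial. We then use a Cauchy matrix to build priors that all have the same forecasts and whose signal distributions trace a plane curve of degree $k+1$. The loss from reporting these forecasts vanishes to second order along the curve, which takes degree $2k+2$.

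\subsection{Applications}

The payment rule can be announced before anything is known about the questions, and it can be reused across fields with different base rates. In the running example full rank only means that neither expert is completely uninformed, and three experts and six drug candidates give a focal mechanism. The gain is also a bounded co-training objective. For full-rank priors it has the same optimal predictors as the objective of~\cite[Theorem 4.4]{KS18}, with no auxiliary variable for $\Pr[Y]$.

\subsection{Related work}

\paragraph{Learning} The objective of~\cite{KS18} was extended to many sources by Sun et al.~\cite{TCGM}, who keep both the variable for $\Pr[Y]$ and a well-definedness assumption. That three conditionally independent sources identify a latent label is classical~\cite{Kru77,AMR09}, and so is the use of anchors to make a nonnegative factorization unique~\cite{DS03}. What is new in our three-agent result is the exact payment rule on few tasks. Unbiased substitutes for a label appear in learning with noisy labels~\cite{NDRT13}, where the noise rates are given. Weighting by a squared determinant to invert a moment matrix without bias is the idea behind volume sampling~\cite{DW17}. Our penalty has the form of a kernel calibration error~\cite{KSJ18,WLZ19}, with the substitute in place of the label.

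\paragraph{Mechanism design} Peer prediction begins with~\cite{MRZ05,Pre04}, and its multi-task form with~\cite{DG13,SAFP16}. Chen, Shen and Zheng~\cite{CSZ20} give a rank condition for strict truthfulness of mechanisms of the type in~\cite{KS18}. Zheng, Yu and Chen~\cite{ZYC21} show that these mechanisms solve every elicitable instance of their setting. In that setting the designer knows $\Pr[Y]$. Surrogate scoring rules~\cite{LWC20} for binary outcomes need only one bit about $\Pr[Y]$, and Schoenebeck and Yu~\cite{SY21} learn a scoring function from the reports. Both methods rest on estimation, and with finitely many tasks their guarantees are approximate. We know of no earlier exact answer to (*).

For reports from a fixed alphabet of size $m$, Kong's determinant mutual information (DMI) mechanism~\cite{Kon20} is prior-free and dominantly truthful with $2m$ tasks. We borrow from it the use of determinants and of a product over two independent batches. DMI is unchanged when reports are renamed, so it cannot make an agent state the right probabilities. Our mechanism can, but we do not claim dominant truthfulness. Aznag et al.~\cite{ABC26} (for $m=2$) and Kong~\cite{Kon26} (for all $m$) prove that $2m$ tasks are optimal in that model. Their proofs start from the fact that the truthful payment is a polynomial in the signal distribution. For forecasts this is false globally, as our own mechanism shows, so their bounds do not apply here. We do adapt the zero-row argument of~\cite{Kon26} in Proposition~\ref{prop:k}. Frongillo~\cite{Fro26} studies DMI under strategies that look at several tasks at once, which we discuss in Section~\ref{sec:other}. For $k=2$ our orientation term is Kendall's concordance sign~\cite{Ken38}, which Chen et al.~\cite{CFSY26} use to elicit rankings.

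\section{Preliminaries}

Let $\Delta\subset\R^k$ be the set of probability vectors on $[k]$, written as columns. We write $e_y$ for a unit vector, $\one$ for the all-ones vector, and $D_r$ for the diagonal matrix with diagonal $r$. Entrywise products and quotients are $u\circ v$ and $u/v$. A vector or matrix is \emph{positive} if all its entries are. The adjugate satisfies $\adj(C)\,C=\det(C)I$, and $\sgn 0=0$.

\subsection{Random determinants}

For $v_2,\dots,v_k\in\R^k$, define $\nu=\nu(v_2,\dots,v_k)\in\R^k$ by $\ip{v}{\nu}=\det(v,v_2,\dots,v_k)$ for all $v$. If all $v_t\in\Delta$, then $\|\nu\|_2\le1$ by Hadamard's inequality.

\begin{lemma}\label{lem:adj}
If $v_2,\dots,v_k$ are bounded and i.i.d.\ with $\E[v_tv_t^\top]=C$, then $\E[\nu\nu^\top]=(k-1)!\adj(C)$.
\end{lemma}
\begin{proof}
For i.i.d.\ pairs $(u_t,w_t)$ of bounded vectors in $\R^m$, expanding both determinants gives Andr\'eief's identity $\E[\det(u_1,\dots,u_m)\det(w_1,\dots,w_m)]=m!\det\E[u_1w_1^\top]$. Apply it with $m=k-1$ to the signed minors that form the coordinates of $\nu$.
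\end{proof}

\subsection{Separately polynomial functions}

\begin{lemma}\label{lem:sep}
A function on an open box that is a polynomial of degree at most $d$ in each coordinate separately is a polynomial. A function on a connected open set that is a polynomial near every point is a polynomial.
\end{lemma}
\begin{proof}
For the first statement, apply Lagrange interpolation at $d+1$ fixed nodes to one coordinate after another. The second holds because polynomials that agree on an open set are equal.
\end{proof}

\section{General Model and Assumptions}

We use the model of~\cite{KS18}. A \emph{prior} is a joint distribution of $(X_A,X_B,Y)$, where $Y\in[k]$ and the signals $X_A,X_B$ range over finite sets. Every signal and every outcome has positive probability. All priors satisfy the following assumption.

\begin{assumption}[Conditional independence]
The signals are independent given $Y$.
\end{assumption}

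Let $p\in\Delta$ be the distribution of $Y$. Let $a(x),b(x')\in\Delta$ be the posteriors of $Y$ given $X_A=x$ and given $X_B=x'$. We also write $a=a(X_A)$ and $b=b(X_B)$, and we put $C_A=\E[aa^\top]$ and $C_B=\E[bb^\top]$. Bayes' rule gives
\begin{align}
K(x,x')&:=\frac{\Pr[x,x']}{\Pr[x]\Pr[x']}=a(x)^\top D_p^{-1}b(x'),\label{eq:K}\\
\E[b\mid Y=y]&=C_BD_p^{-1}e_y,\qquad \E[b\mid X_A]=C_BD_p^{-1}a,\label{eq:reg}
\end{align}
and likewise with the sources exchanged. Identity~\eqref{eq:K} is~\cite[Claim 2.8]{KS18}.

\subsection{Well-defined, stable and full-rank priors}

A \emph{solution} is a triple $(\ha,\hb,r)$, where $\ha,\hb$ map signals to $\Delta$ and $r\in\Delta$ is positive, such that
\[
\ha(x)^\top D_r^{-1}\hb(x')=K(x,x')\quad\text{for all }x,x'.
\]

\begin{definition}
As in~\cite{KS18}, a prior is \emph{well-defined} if every solution is $(\Pi a,\Pi b,\Pi p)$ for a permutation matrix $\Pi$. It is \emph{stable} if $(a,b,p)$ is the only solution of the form $(\ha,b,p)$ or $(a,\hb,p)$. We say that it has \emph{full rank} if the posteriors of each source span $\R^k$, and that it is \emph{anchored} if the posteriors of each source include $e_1,\dots,e_k$.
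\end{definition}

\begin{lemma}\label{lem:priors}
\begin{enumerate}
\item[(a)] Every solution of a full-rank prior has the form $(Ma,Nb,r)$, where $M,N$ are invertible and
\begin{equation}\label{eq:MN}
M^\top D_r^{-1}N=D_p^{-1},\qquad M^\top\one=N^\top\one=\one,\qquad Mp=Np=r.
\end{equation}
\item[(b)] Anchored $\Rightarrow$ well-defined $\Rightarrow$ full rank $\Rightarrow$ stable.
\item[(c)] A prior whose posteriors are all positive is not well-defined.
\end{enumerate}
\end{lemma}
The proof is in the appendix.

\subsection{Predictors}

Tasks are i.i.d.\ draws from the prior. A \emph{predictor} $s_A$ assigns to each signal $x$ a Borel probability measure $s_A(x)$ on $\Delta$. On task $t$ it outputs a draw $\ha_t$ from the measure assigned to that task's signal, with fresh randomness. The same goes for $s_B$ and $\hb_t$. The true posteriors on task $t$ are $a_t,b_t$, and we drop $t$ for a generic task. The \emph{Bayesian posterior predictors} output $\ha=a$ and $\hb=b$.

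\section{Co-training: a gain with no prior in it}

\subsection{Calibrated orientation gain}

Split $2k+2$ tasks into two batches, each numbered $0,1,\dots,k$. In this section a prime on a statistic or an output refers to the second batch.

\begin{description}
\item[Orientation] Let $O=\sgn\det(\ha_1,\dots,\ha_k)\cdot\sgn\det(\hb_1,\dots,\hb_k)$.
\item[Calibration] With $\nu=\nu(\hb_2,\dots,\hb_k)$, let
\[
Z=\ip{\hb_1}{\nu}\,(\hb_0\circ\nu)-\tfrac1k\ip{\hb_0}{\nu}^2\,\ha_1,
\qquad
L_{A|B}=e^{\ip{\ha_1}{\ha_1'}-1}\ip{Z}{Z'}.
\]
Define $L_{B|A}$ by exchanging the two sources.
\item[Gain] The calibrated orientation gain is $COG_{AB}=O-L_{A|B}-L_{B|A}$.
\end{description}
Since $\|Z\|_2\le1+1/k\le3/2$, we always have $|COG_{AB}|\le 11/2$.

\begin{example}
For $k=2$, identify a forecast with the probability that it gives to the first outcome. Then $O=\sgn(\ha_1-\ha_2)\sgn(\hb_1-\hb_2)$, and the first coordinate of $Z$ is
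\[
(\hb_1-\hb_2)\,\hb_0\,(1-\hb_2)-\tfrac12(\hb_0-\hb_2)^2\,\ha_1 .
\]
\end{example}

The role of the $f$-mutual information is played by
\[
\MI(X_A;X_B):=\frac{\E|\det(a_1,\dots,a_k)|\cdot\E|\det(b_1,\dots,b_k)|}{k!\,\prod_yp_y}.
\]
By~\eqref{eq:K}, this is $k!$ times the sum of the absolute values of the $k\times k$ minors of the matrix $(\Pr[x,x'])$. It is positive exactly for full-rank priors.

For $\eta\in\{\pm1\}$, call $s_A$ \emph{$\eta$-oriented} if $\sgn\det(\ha_1,\dots,\ha_k)=\eta\sgn\det(a_1,\dots,a_k)$ almost surely on the event $\det(a_1,\dots,a_k)\ne0$. Use the same term for $s_B$.

\begin{lemma}\label{lem:orient}
For all predictors, $\E O\le\MI(X_A;X_B)$, and the Bayesian posterior predictors attain equality. If the prior has full rank, then:
\begin{enumerate}
\item[(a)] equality holds if and only if both predictors are $\eta$-oriented for the same $\eta$;
\item[(b)] if $s_A$ is $\eta$-oriented, then $\E[\ha\ha^\top]$ is invertible, $\E\ha$ is positive, and $a$ is almost surely a function of $\ha$. The same holds for $s_B$.
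\end{enumerate}
\end{lemma}

\begin{proof}
For a list of signals $\mathbf x=(x_1,\dots,x_k)$, let $\sigma_A(\mathbf x)$ be the conditional expectation of $\sgn\det(\ha_1,\dots,\ha_k)$, and define $\sigma_B$ similarly. Both functions are alternating, and
\[
\E O=\sum_{\mathbf x,\mathbf x'}\sigma_A(\mathbf x)\,\sigma_B(\mathbf x')\prod_{t}\Pr[x_t]\Pr[x_t']\prod_tK(x_t,x_t').
\]
Average this expression over the $k!$ reorderings of $\mathbf x'$. By~\eqref{eq:K}, the last product is replaced with
\[
\frac1{k!}\det\big(K(x_s,x_t')\big)_{s,t}=\frac{\det(a(x_1),\dots,a(x_k))\,\det(b(x_1'),\dots,b(x_k'))}{k!\,\prod_yp_y}.
\]
The sum now factors:
\[
\E O=\frac{\E[\det(a_1,\dots,a_k)\sgn\det(\ha_1,\dots,\ha_k)]\cdot\E[\det(b_1,\dots,b_k)\sgn\det(\hb_1,\dots,\hb_k)]}{k!\,\prod_yp_y}.
\]
This gives the inequality, its attainment, and (a).

For (b), the outputs $\ha_1,\dots,\ha_k$ are linearly independent with positive probability. So no proper subspace contains $\ha$ almost surely, which gives the first two assertions.

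Now let $a(x_1)\ne a(x_2)$. Two distinct probability vectors are linearly independent, so they extend to a basis $a(x_1),\dots,a(x_k)$. Under the two measures
\[
s_A(x_1)\otimes s_A(x_2)\otimes s_A(x_3)\otimes\cdots
\qquad\text{and}\qquad
s_A(x_2)\otimes s_A(x_1)\otimes s_A(x_3)\otimes\cdots
\]
the determinant almost surely has opposite nonzero signs, so they are mutually singular. Let $\lambda$ be the largest measure below both $s_A(x_1)$ and $s_A(x_2)$. Then $\lambda\otimes\lambda\otimes s_A(x_3)\otimes\cdots$ lies below both products, so $\lambda=0$. Thus signals with different posteriors have mutually singular output distributions. There are finitely many signals, so $a$ can be read off from $\ha$.
\end{proof}

\begin{lemma}\label{lem:calib}
For all predictors, $\E L_{A|B}\ge0$. With $r=\E\hb$ and $C=\E[\hb\hb^\top]$, equality holds if and only if
\begin{equation}\label{eq:calib}
D_r\adj(C)\,\E[\hb\mid\ha]=\det(C)\,\ha\quad\text{almost surely.}
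\end{equation}
\end{lemma}

\begin{proof}
The two batches are i.i.d., so expanding the exponential gives
\[
\E L_{A|B}=e^{-1}\sum_{m\ge0}\frac1{m!}\big\|\E[\ha_1^{\otimes m}\otimes Z]\big\|_2^2\ge0.
\]
Equality means that $\E[q(\ha_1)Z]=0$ for every polynomial $q$. Polynomials are dense in the continuous functions on $\Delta$, so this is equivalent to $\E[Z\mid\ha_1]=0$ almost surely. Finally, $\hb_0$, $\nu$ and the pair $(\ha_1,\hb_1)$ are independent. Hence, by Lemma~\ref{lem:adj},
\begin{align*}
\E[Z\mid\ha_1]&=D_r\,\E[\nu\nu^\top]\,\E[\hb_1\mid\ha_1]-\tfrac1k\operatorname{tr}\big(C\,\E[\nu\nu^\top]\big)\,\ha_1\\
&=(k-1)!\,\big(D_r\adj(C)\,\E[\hb_1\mid\ha_1]-\det(C)\,\ha_1\big).\qedhere
\end{align*}
\end{proof}

\subsection{Maximizing the gain}

\begin{theorem}\label{thm:gain}
For every prior, the maximum of $\E\,COG_{AB}$ over all pairs of predictors is $\MI(X_A;X_B)$, and the Bayesian posterior predictors attain it. If the prior has full rank, then:
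\begin{description}
\item[Solution$\rightarrow$Maximizer] for every solution $(\ha,\hb,r)$, the pair $(\ha,\hb)$ is a maximizer;
\item[Maximizer$\rightarrow$Solution] every maximizer is deterministic and, with $r=\E\hb$, forms a solution.
\end{description}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:orient} and~\ref{lem:calib} give the upper bound. For the Bayesian posterior predictors, \eqref{eq:reg} shows that the left side of~\eqref{eq:calib} is $D_p\adj(C_B)C_BD_p^{-1}a=\det(C_B)a$. So $\E L_{A|B}=0$, likewise $\E L_{B|A}=0$, and the bound is attained. A pair is therefore a maximizer exactly when $\E O=\MI(X_A;X_B)$ and both penalties have mean zero.

Assume full rank from now on. Consider first predictors of the form $\ha=Ma$, $\hb=Nb$ with $M,N$ invertible. Then $r=Np$ is positive, $C=NC_BN^\top$ is invertible, and $\E[\hb\mid\ha]=NC_BD_p^{-1}a$. Condition~\eqref{eq:calib} reads $D_rN^{-\top}D_p^{-1}a=Ma$. The posteriors span $\R^k$, so
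\begin{equation}\label{eq:linear}
\E L_{A|B}=0\iff M^\top D_{Np}^{-1}N=D_p^{-1}.
\end{equation}

(1) \emph{Solution$\rightarrow$Maximizer.} A solution has the form in Lemma~\ref{lem:priors}(a). By~\eqref{eq:linear} and its mirror image, both penalties have mean zero. Taking determinants in~\eqref{eq:MN} gives $\det M\det N>0$. So both predictors are $\eta$-oriented with $\eta=\sgn\det M$, and Lemma~\ref{lem:orient}(a) applies.

(2) \emph{Maximizer$\rightarrow$Solution.} Both predictors of a maximizer are oriented. Let $T$ be the matrix with columns $\E[\hb\mid Y=y]$. Conditional independence gives $\E[\hb\mid X_A,\ha]=Ta$. By Lemma~\ref{lem:orient}(b), $a$ is a function of $\ha$, so $\E[\hb\mid\ha]=Ta$. The same lemma shows that $C$ is invertible. Thus~\eqref{eq:calib} says that almost surely
\[
\ha=Ma,\qquad\text{where }M=D_rC^{-1}T.
\]
The matrix $M$ is invertible because $\E[\ha\ha^\top]$ is. By symmetry $\hb=Nb$ with $N$ invertible. Now~\eqref{eq:linear} and~\eqref{eq:K} give $\ha(x)^\top D_r^{-1}\hb(x')=a(x)^\top D_p^{-1}b(x')=K(x,x')$.
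\end{proof}

\subsection{A third source}

Let $X_A,X_B,X_C$ be mutually independent given $Y$. The third source has posterior $c$ and output $\hc$, and we put $C_C=\E[cc^\top]$. We add one statistic that involves all three sources and fits in the same batches. Write $u\wedge v=uv^\top-vu^\top$. With $\nu=\nu(\hc_2,\dots,\hc_k)$, define for each $z\in[k]$ the tensor
\[
J_z=\ip{\hc_1}{\nu}\;\nu(z)\;\ha_0(z)\;(\ha_1\wedge\ha_0)\otimes\hb_1,
\]
where $\nu(z)$ and $\ha_0(z)$ are $z$-th coordinates. Put
\[
COG_{ABC}=COG_{AB}+COG_{AC}+COG_{BC}-\sum_z\ip{J_z}{J_z'}.
\]

\begin{theorem}\label{thm:three}
Suppose that the posteriors of each of the three sources span $\R^k$. Then the maximizers of $\E\,COG_{ABC}$ are exactly the triples $(\Pi a,\Pi b,\Pi c)$ with $\Pi$ a permutation matrix.
\end{theorem}

\begin{proof}
We have $\E\ip{J_z}{J_z'}=\|\E J_z\|_2^2$. So it suffices to show that the stated triples are exactly those that maximize all three pairwise gains and have $\E J_z=0$ for all $z$.

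Suppose that the pairwise gains are maximal, as they are for the stated triples. By Theorem~\ref{thm:gain} and Lemma~\ref{lem:priors}(a), the outputs are $M_Aa$, $M_Bb$, $M_Cc$, and they have a common mean $r$. Moreover $M_A=D_rM_C^{-\top}D_p^{-1}=M_B$, and likewise $M_A=M_C$. Call the common matrix $M$. It satisfies $M^{-\top}D_p^{-1}=D_r^{-1}M$.

Let $\kappa=(k-1)!\det(MC_CM^\top)>0$, and let $Y_1$ be the outcome of task 1. Lemma~\ref{lem:adj} and~\eqref{eq:reg} give
\[
\E[\ip{\hc_1}{\nu}\nu\mid Y_1=y]=\kappa\,(MC_CM^\top)^{-1}MC_CD_p^{-1}e_y=\kappa D_r^{-1}Me_y.
\]
Put $\alpha_y=\E[\ha\mid Y=y]=MC_Ae_y/p_y$ and $\beta_y=\E[\hb\mid Y=y]=MC_Be_y/p_y$. Each family is a basis of $\R^k$. Put $m_z=\E[\ha(z)\ha]=MC_AM^\top e_z\ne0$. Conditioning on $Y_1$, we obtain
\[
\E J_z=\frac{\kappa}{r_z}\sum_yp_yM_{zy}\,(\alpha_y\wedge m_z)\otimes\beta_y.
\]
This vanishes if and only if $\alpha_y$ is parallel to $m_z$ whenever $M_{zy}\neq0$.

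No two of the $\alpha_y$ are parallel. So if every $\E J_z$ vanishes, each row of $M$ has at most one nonzero entry. Since $M$ is invertible and its columns sum to one, it is a permutation matrix. Conversely, if $M$ is a permutation matrix and $M_{zy}=1$, then $m_z=p_y\alpha_y$, so $\E J_z=0$.
\end{proof}

\section{Forecast elicitation without verification or prior}

An \emph{$n$-task mechanism} assigns to each agent a nonempty subset of $n$ tasks and collects one forecast per assigned task. It pays each agent a real-valued function of all the reports. If payments are randomized, we use their expectations given the reports. The payment functions may not depend on the prior. As in~\cite{KS18}, each agent sees her tasks in an independent random order, and a \emph{strategy} is a predictor. Truth-telling is the Bayesian posterior predictor. In a \emph{permutation profile}, all agents apply one permutation matrix to their posteriors.

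\paragraph{Mechanism design goals} For a given prior, we call a mechanism
\begin{description}
\item[Strictly truthful] if an agent who deviates alone from truth-telling strictly lowers her expected payment;
\item[Truth-maximal] if no strategy profile gives any agent a higher expected payment than truth-telling;
\item[Focal] if it has both properties and every non-permutation profile gives each agent strictly less.
\end{description}

\subsection{Two agents}

\paragraph{Calibrated orientation mechanism}
\begin{description}
\item[Report] Alice and Bob each report a forecast on the same $2k+2$ tasks.
\item[Payment] Each of them receives $COG_{AB}$.
\end{description}

\begin{theorem}[Main theorem]\label{thm:main}
The calibrated orientation mechanism is
\begin{enumerate}
\item[(a)] truth-maximal for every prior, with truthful expected payment $\MI(X_A;X_B)\ge0$;
\item[(b)] strictly truthful for every full-rank prior;
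\item[(c)] focal for every well-defined prior.
\end{enumerate}
Moreover, if a profile ties with truth-telling under a full-rank prior, then it does so in every mechanism that is truth-maximal for all full-rank priors.
\end{theorem}

\begin{proof}
Part (a) is in Theorem~\ref{thm:gain}. By the same theorem, under a full-rank prior the profiles that tie with truth-telling are those given by solutions $(Ma,Nb,r)$. If Bob is truthful, then $N=I$, so~\eqref{eq:MN} gives $r=p$ and $M=I$. The case of a truthful Alice is symmetric, and (b) follows. A well-defined prior has full rank by Lemma~\ref{lem:priors}(b), and its solutions are permutation profiles. This proves (c).

For the last statement, take a solution $(\ha,\hb,r)$ and give $(x,x',y)$ the probability
\[
\Pr[x]\Pr[x']\,\ha(x)_y\,\hb(x')_y/r_y.
\]
This is a conditionally independent prior with the original joint distribution of signals. Since $\E\ha=\E\hb=r$, its posteriors are $\ha$ and $\hb$, and it has full rank. The expected payment of a profile depends on the prior only through the distribution of signals. So truth-maximality for both priors forces $(a,b)$ and $(\ha,\hb)$ to be paid equally.
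\end{proof}

\subsection{Three agents}

The last statement of Theorem~\ref{thm:main} shows that with two agents, ``well-defined'' cannot be weakened to ``full rank'' in (c). With three agents it can.

\begin{theorem}\label{thm:threeagents}
The mechanism that gives three agents the same $2k+2$ tasks and pays each of them $COG_{ABC}$ is focal for every full-rank prior.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:three}, exactly the permutation profiles maximize the common payment. If one agent in such a profile is truthful, then $\Pi=I$, because her posteriors span $\R^k$.
\end{proof}

\section{Lower bounds}

\begin{theorem}\label{thm:lower}
If a two-agent $n$-task mechanism is truth-maximal and strictly truthful for every full-rank prior, then $n\ge2k+2$.
\end{theorem}

The proof uses only Alice's payment and only priors in which both signal spaces are $[k]$. From truth-maximality it uses only the following property.
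\begin{quote}
(M) Under every full-rank prior, no profile of finitely supported strategies pays Alice more than truth-telling.
\end{quote}

\subsection{The truthful payment is locally a polynomial}

Write a deterministic strategy as a $k\times k$ matrix whose $i$-th column is the report on signal $i$. Let $F(\hat A,\hat B;P)$ be Alice's expected payment under strategies $\hat A,\hat B$ when the signals have joint distribution matrix $P$. It is a linear combination of the products $\prod_{t=1}^nP_{i_tj_t}$. We regard it as a homogeneous polynomial of degree $n$ in an arbitrary matrix $P$. For positive invertible $P$, put
\[
V(P)=\sup_{\hat A,\hat B}F(\hat A,\hat B;P).
\]
Suppose that $P=UD_wW^\top$, where $U,W$ are nonnegative and invertible and $w$ is positive. After normalization, the weights $U_{iy}w_yW_{jy}$ define a full-rank prior whose signal distribution is proportional to $P$. Let $A,B$ be its matrices of posteriors. By (M),
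\begin{equation}\label{eq:V}
V(P)=F(A,B;P),\qquad a(i)\propto\big(U_{iy}w_y(W^\top\one)_y\big)_y,\qquad b(j)\propto\big(W_{jy}w_y(U^\top\one)_y\big)_y.
\end{equation}
Taking $U=P$, $w=\one$, $W=I$ shows that $V$ is finite. The next proof plays the many factorizations of $P$ against each other.

\begin{lemma}\label{lem:poly}
Under (M), near every positive invertible matrix, $V$ agrees with a homogeneous polynomial of degree $n$.
\end{lemma}

\begin{proof}
\emph{Step 1: scaling rows and columns.} For positive $\xi\in\R^k$, factor $D_\xi P$ with $U=D_\xi P$, $w=\one$, $W=I$. Alice's posteriors are the normalized rows of $P$ and Bob's are the unit vectors, whatever $\xi$ is. By~\eqref{eq:V}, $V(D_\xi P)$ is a homogeneous polynomial of degree $n$ in $\xi$. The same holds for columns. By Lemma~\ref{lem:sep}, $V(D_\xi PD_\zeta)$ is a polynomial in the positive vectors $(\xi,\zeta)$, of total degree at most $2n$.

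\emph{Step 2: changing the weights.} Fix positive invertible $U,W$. We claim that $f(w)=V(UD_wW^\top)$ is a polynomial on positive vectors $w$. Define
\[
\Phi(g,h,w)=V(D_\xi UD_wW^\top D_\zeta),\qquad\text{where }\xi=U^{-\top}(h/w),\quad\zeta=W^{-\top}(g/w).
\]
When $g=w\circ W^\top\one$ and $h=w\circ U^\top\one$, we have $\xi=\zeta=\one$ and $\Phi=f(w)$. Take a box around any such point on which $g,h,w,\xi,\zeta$ are all positive.

For fixed $w$, Step 1 shows that $\Phi$ is a polynomial of degree at most $2n$ in $(g,h)$. For fixed $(g,h)$, apply~\eqref{eq:V} to the factors $D_\xi U$, $w$, $D_\zeta W$. The posteriors are proportional to $(U_{iy}g_y)_y$ and $(W_{jy}h_y)_y$, so they do not depend on $w$. Hence $\Phi$ is a fixed polynomial of degree $n$ in the entries of $D_\xi UD_wW^\top D_\zeta$. These entries are Laurent polynomials in $w$ in which each exponent lies between $-2$ and $1$. By Lemma~\ref{lem:sep}, $(\prod_yw_y)^{2n}\Phi$ is a polynomial on the box. So $(\prod_yw_y)^{2n}f(w)$ is a polynomial near every positive $w$, and therefore on all positive $w$.

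It remains to exclude negative powers in $f$. Suppose that the entries of $P=UD_wW^\top$ sum to one, and let $p$ be the distribution of $Y$ in the associated prior. Constant reports bound $V(P)$ below by a constant. For an upper bound, consider the prior in which $X_A=X_B=Y$ has distribution $p$. Its agents can privately draw signals of the first prior given $Y$ and report the corresponding posteriors. So (M) gives $V(P)\le F(I,I;D_p)$, which is bounded over $p\in\Delta$. By homogeneity, $f$ is bounded on bounded sets of positive vectors. If $f$ contained a negative power of $w_y$, it would be unbounded as $w_y\to0$ with the other coordinates fixed generically. So $f$ is a polynomial, homogeneous of degree $n$.

\emph{Step 3: all directions.} Let $P_0$ be positive and invertible. Choosing a positive $W_0$ close to $I$, write $P_0=U_0W_0^\top$ with both factors positive and invertible. Let $u_0,v_0$ be their first columns.

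For $(P,u,v)$ near $(P_0,u_0,v_0)$, put $z=P^{-\top}v$. Let $U$ have first column $u$, and let its other columns be the orthogonal projections of those of $U_0$ onto $z^\perp$. Put $W=P^\top U^{-\top}$, so that $P=UW^\top$. At the base point $z=U_0^{-\top}e_1$, so there $U=U_0$, $W=W_0$ and $\ip uz=1$. By continuity, $U$ and $W$ are positive and invertible nearby. From $U^\top z=\ip uz e_1$ we get $We_1=v/\ip uz$, and so
\[
P+\tau uv^\top=U\operatorname{diag}(1+\tau\ip uz,1,\dots,1)\,W^\top.
\]
By Step 2, $V(P+\tau uv^\top)$ is a polynomial of degree at most $n$ in $\tau$ near $0$.

Choose a basis $u_1,\dots,u_k$ of vectors near $u_0$ and a basis $v_1,\dots,v_k$ of vectors near $v_0$. The matrices $u_iv_j^\top$ form a basis of $\R^{k\times k}$. In these coordinates $V$ is separately polynomial, of degree at most $n$, on a small box around $P_0$. By Lemma~\ref{lem:sep} it is a polynomial there. That polynomial is homogeneous of degree $n$ because $V$ is.
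\end{proof}

\subsection{A plane curve of priors with constant forecasts}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $s_1=k+1$ and $u_1=-(k-1)$. For $2\le i\le k$, put $s_i=-i$ and $u_i=1$. Then $\one^\top u=0$. The matrix
\[
\Gamma_{iy}=\frac{u_i}{y-s_i}\qquad(i,y\in[k])
\]
is positive. It is a Cauchy matrix with rescaled rows, so it is invertible. Let $\Gamma_y$ be its $y$-th column and let $\gamma_y=\one^\top\Gamma_y$. For real $t>k+1$, define
\[
U(t)_{iy}=(t-s_i)\Gamma_{iy}=(t-y)\Gamma_{iy}+u_i,\qquad w(t)_y=\frac1{t-y},\qquad P(t)=U(t)D_{w(t)}U(t)^\top.
\]
The matrix $U(t)$ is positive and invertible, and its column sums are $(t-y)\gamma_y$. By~\eqref{eq:V}, either agent's posterior on signal $i$ is proportional to $(\Gamma_{iy}\gamma_y)_y$. So both agents have the same matrix of posteriors $A$, and it does not depend on $t$. On the other hand,
\[
P(t)=S(t)+\rho(t)\,uu^\top,
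\]
where
\[
S(t)=\sum_y\big((t-y)\Gamma_y\Gamma_y^\top+\Gamma_yu^\top+u\Gamma_y^\top\big),\qquad \rho(t)=\sum_y\frac1{t-y}.
\]
Note that $S(t)$ is affine in $t$.

Fix $t_0>k+1$. Let $G$ be the polynomial that agrees with $V$ near $P(t_0)$, given by Lemma~\ref{lem:poly}. Define
\[
H(t,z)=G\big(S(t)+zuu^\top\big)-F\big(A,A;S(t)+zuu^\top\big).
\]
This polynomial has total degree at most $n$. It is nonnegative near $(t_0,\rho(t_0))$ by the definition of $V$. By~\eqref{eq:V}, $H(t,\rho(t))=0$ for $t$ near $t_0$. These zeros are local minima, so also $\partial_zH(t,\rho(t))=0$. Both equations then hold as identities of rational functions. Hence $(z-\rho(t))^2$ divides $H$ in $\R(t)[z]$.

Write $\rho=\pi'/\pi$, where $\pi(t)=\prod_y(t-y)$. The polynomials $\pi$ and $\pi'$ are coprime. By Gauss's lemma, $(z\pi(t)-\pi'(t))^2$ divides $H$ in $\R[t,z]$. This divisor has total degree $2k+2$.

Suppose that $n\le2k+1$. Then $H=0$. So for small $\varepsilon>0$, the matrix $P_\varepsilon=P(t_0)+\varepsilon uu^\top$ satisfies
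\begin{equation}\label{eq:tie}
F(A,A;P_\varepsilon)=V(P_\varepsilon).
\end{equation}
Write $U=U(t_0)$ and $w=w(t_0)$. Put $d=D_w^{-1}U^{-1}u\ne0$ and $U_\varepsilon=U+\varepsilon ud^\top$. For small $\varepsilon$ the matrix $U_\varepsilon$ is positive and invertible, and
\[
P_\varepsilon=U_\varepsilon D_wU^\top.
\]
Consider the full-rank prior given by this factorization. Since $\one^\top u=0$, we have $U_\varepsilon^\top\one=U^\top\one$, so Bob's matrix of posteriors is still $A$. Alice's posterior on signal $i$ is
\[
\frac{\big((U_{iy}+\varepsilon u_id_y)\gamma_y\big)_y}{(P_\varepsilon\one)_i}.
\]
The denominator does not depend on $\varepsilon$, and $u_id\neq0$. So this posterior differs from the $i$-th column of $A$. Thus in the profile $(A,A)$ Bob is truthful and Alice is not. By~\eqref{eq:tie} she earns her truthful payment, which contradicts strict truthfulness.
\end{proof}

\subsection{Fewer priors, more strategies}\label{sec:other}

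Theorem~\ref{thm:lower} uses priors that are not well-defined. The number of tasks must grow linearly in $k$ even for a designer who cares only about well-defined priors, or only about anchored ones.

\begin{proposition}\label{prop:k}
If a two-agent $n$-task mechanism is focal for every anchored prior, then $n\ge k$.
\end{proposition}

A \emph{joint-task strategy} maps an agent's whole list of signals, in the order she sees them, to a list of reports. Such strategies lie outside the model of~\cite{KS18}. Theorem~\ref{thm:main} cannot be extended to them by any mechanism.

\begin{proposition}\label{prop:joint}
If joint-task strategies are allowed, then for no $n$ is there a two-agent $n$-task mechanism that is truth-maximal and strictly truthful for every anchored prior.
\end{proposition}

Both proofs are in the appendix.

\section{Conclusion and discussion}

Focal forecast elicitation does not require the designer to know the distribution of the outcome. Making truth-telling a strict equilibrium of maximum payment for all full-rank priors takes exactly $2k+2$ tasks with two agents. A third agent removes the well-definedness hypothesis with no further tasks.

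Several questions remain. For two-agent mechanisms that need only be focal on well-defined priors, we have placed the optimal number of tasks between $k$ and $2k+2$ without determining it. We have proved no lower bound for three agents. With $\Pr[Y]$ known, strict truthfulness needs only stability, while our proof uses full rank. Finally, our incentives are strict but can be small when $k$ is large or the prior is nearly rank-deficient, because they are products of determinants. It would be useful to know how much stronger they can be made with more tasks.

\appendix
\section{Additional proofs}

\begin{proof}[Proof of Lemma~\ref{lem:priors}]
(a) Collect the values of $a,b,\ha,\hb$ as the columns of matrices $A,B,\hat A,\hat B$. Then $\hat A^\top D_r^{-1}\hat B=A^\top D_p^{-1}B$. The right side has rank $k$, the column space of $A^\top$, and the row space of $B$. Hence $\hat A=MA$ and $\hat B=NB$ with $M,N$ invertible. Cancelling $A^\top$ and $B$ gives $M^\top D_r^{-1}N=D_p^{-1}$. The columns of both $A$ and $MA$ sum to one, so $M^\top\one=\one$. Substituting $M^\top=D_p^{-1}N^{-1}D_r$ gives $Np=r$. The other two identities are symmetric.

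(b) An anchored prior has full rank, so (a) applies, and the columns of $M$ and $N$ lie in $\Delta$. Thus $M^\top$ and its inverse $D_r^{-1}ND_p$ are both nonnegative. A nonnegative matrix with a nonnegative inverse has exactly one nonzero entry in each row and column. So $M$ is a permutation matrix $\Pi$. Then $r=\Pi p$ and $N=D_r\Pi D_p^{-1}=\Pi$, and the prior is well-defined.

Suppose that a prior does not have full rank, say $v^\top a(x)=0$ for all $x$ with $v\ne0$. Then $v^\top p=0$. For small $\varepsilon$ and $g=\one+\varepsilon v$, the triple $(g\circ a,b,g\circ p)$ is a solution. This gives infinitely many solutions, so the prior is not well-defined.

Under full rank, \eqref{eq:MN} with $r=p$ shows that $M=I$ if and only if $N=I$. This is stability.

(c) By (b) we may assume full rank. Take any $M$ close to $I$ with $M^\top\one=\one$. Put $r=Mp$ and $N=D_rM^{-\top}D_p^{-1}$. Then $N$ is close to $I$ and $N^\top\one=\one$. The posteriors are positive and finite in number, so $Ma$ and $Nb$ take values in $\Delta$. This again gives infinitely many solutions.
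\end{proof}

The next two proofs use the following approximation. Given a prior $Q$ and $0<\delta<1$, form $Q_\delta$ by replacing each agent's signal, independently with probability $\delta$, by a new symbol that names $Y$. The prior $Q_\delta$ is anchored, and the old signals keep their posteriors. Take finitely supported strategies for $Q$ and extend them by reporting truthfully on the new symbols. Their expected payment under $Q_\delta$ is a polynomial in $\delta$, and its value at $0$ is their payment under $Q$.

\begin{proof}[Proof of Proposition~\ref{prop:k}]
Letting $\delta\to0$ shows that (M) holds, so Lemma~\ref{lem:poly} applies.

The set $\mathcal P$ of positive matrices with positive determinant is connected. To see this, normalize the rows, so that they are the vertices of a positively oriented simplex in the relative interior of $\Delta$. Since $GL_{k-1}^+(\R)$ is connected, any two such simplices are joined by a path of positively oriented simplices in the affine hull of $\Delta$. Shrinking toward the center of $\Delta$ brings the whole path into the relative interior. By Lemma~\ref{lem:sep}, $V$ therefore agrees on $\mathcal P$ with one homogeneous polynomial $G$ of degree $n$.

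Let $P\in\mathcal P$ have rows $r_1^\top,\dots,r_k^\top$. Alice can treat signal $i$ as signal $j$ with a small probability $\tau$. So (M) gives $V(P+\tau(e_j-e_i)r_i^\top)\le V(P)$, and the derivative of $G$ satisfies
\begin{equation}\label{eq:dpi}
dG_P[(e_j-e_i)r_i^\top]\le0.
\end{equation}

We now use a one-sided version of the zero-row argument of~\cite{Kon26}. Let $P^\circ$ have row $m$ equal to zero, and let its other rows be positive and span a hyperplane $\Lambda$. For $i\ne m$, put $\ell_i(v)=dG_{P^\circ}[(e_m-e_i)v^\top]$. For positive $v$ on one side of $\Lambda$, the matrix $P^\circ+\varepsilon e_mv^\top$ lies in $\mathcal P$ for all $\varepsilon>0$. Apply~\eqref{eq:dpi} there to the moves from $m$ to $i$ and from $i$ to $m$, and let $\varepsilon\to0$. This gives $\ell_i(v)\ge0$ and $\ell_i(r_i)\le0$. By continuity, $\ell_i\ge0$ on a neighborhood of $r_i$ in $\Lambda$. The linear function $\ell_i|_\Lambda$ thus has a local minimum, so it is zero. Hence
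\[
dG_{P^\circ}[(e_j-e_i)r_i^\top]=\ell_i(r_i)-\ell_j(r_i)=0\qquad(i,j\ne m).
\]
This polynomial identity holds on an open set of matrices with zero $m$-th row, and so on all of them. Therefore $G$ is constant as one row of such a matrix is gradually moved into a row $j\neq m$. Moving every row into row $j$ gives $G(P^\circ)=G(e_jq^\top)$, where $q=(P^\circ)^\top\one$.

Let $q\in\Delta$ be positive. Choose a matrix in $\mathcal P$ whose $j$-th row is $q^\top$, and scale its other rows to zero. Step 1 of Lemma~\ref{lem:poly} shows that $G(e_jq^\top)$ is Alice's expected payment when she always reports $q$ and Bob reports $e_y$ with probability $q_y$. In particular, the polynomial $g(q)=G(e_jq^\top)$ does not depend on $j$.

The polynomial $G(P)-g(P^\top\one)$ thus vanishes whenever a row of $P$ is zero. So each of its monomials contains a variable from every row. If $n<k$, it is identically zero. Now take the anchored prior in which $X_A=X_B=Y$ has distribution $p$. Since $D_p$ lies in the closure of $\mathcal P$, the truthful payment is $F(I,I;D_p)\le G(D_p)=g(p)$. But $g(p)$ is the payment of a profile that ignores the signals. This contradicts focality.
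\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:joint}]
Suppose that the mechanism is truth-maximal for all anchored priors. Let $\psi(q,\mathbf b)$ be Alice's expected payment when she reports $q$ on every task and Bob submits the fixed list $\mathbf b$. The list is matched to his tasks in uniformly random order, and $\psi$ does not depend on the prior. Let $v=\sup\psi$. Alice's truthful payment is at least $v$ under every anchored prior. Letting $\delta\to0$ shows the same for every prior.

Fix positive $p,q\in\Delta$. Write $q$ as a convex combination of $p,e_1,\dots,e_k$ with positive weights. This defines a prior in which $Y$ has distribution $q$, Alice's signal is constant, and Bob's posteriors are $p,e_1,\dots,e_k$. Bob's truthful reports are i.i.d. So Alice's truthful payment is an average, with positive weights, of $\psi(q,\mathbf b)$ over all lists $\mathbf b$ with entries in $\{p,e_1,\dots,e_k\}$. Hence $\psi(q,\mathbf b)=v$ for all these lists and all positive $q$.

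Now let $Y$ have distribution $p$. Let each agent independently learn $Y$ with probability $1/2$ and learn nothing otherwise. This prior is anchored. With positive probability Alice learns nothing on any of her tasks. Given that event, Bob's truthful reports are still i.i.d.\ in $\{p,e_1,\dots,e_k\}$. She then earns $v$ by reporting any one positive $q$ throughout, whether or not $q=p$. So the mechanism is not strictly truthful.
\end{proof}

\end{document}
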